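# The Price of Valid Probabilities in Spectral Representations for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for reinforcement learning fit a truncated singular value decomposition (SVD) of the transition kernel. The fitted kernel can be negative, yet the theory of these methods assumes that it is a valid probability kernel. We ask what this assumption costs. If the rank is held fixed at $d$, restoring validity turns an approximation error $\epsilon$ into $\Theta_d(\epsilon^{2/d})$ in the worst case. If the accuracy is held fixed, the rank can grow exponentially. For every $\xi>0$, we construct MDPs whose rank-$d$ SVD has error $\epsilon=d^{-\Theta(1)}$, while every valid kernel with error $\epsilon^{\xi}$ has rank above $2^{\sqrt d/8}$. Over a polynomial horizon, the SVD reproduces the trajectory distribution almost exactly, whereas every valid model of smaller rank, Markovian or not, is at total variation distance $1-o(1)$. Finally, we show that online exploration with learned spectral features does not need validity.

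## 1 Introduction

Low-rank Markov decision processes (MDPs) are a standard setting for representation learning in reinforcement learning (RL). Most model-based algorithms for them maximize likelihood over a class of low-rank probability kernels (Agarwal et al., 2020; Uehara et al., 2022; Huang & Cheng, 2026). The SPEDER method of Ren et al. (2023) replaces likelihood with a least-squares objective whose population solution is a truncated SVD. This objective places no sign constraint on the model.

However, the analysis of SPEDER plans in the fitted model, and therefore assumes that this model is a valid kernel. Ren et al. point out that their objective does not enforce validity, and suggest a regularizer that pushes the mass of each row to one. Negative values remain possible. If the true kernel has exactly low rank, excluding invalid models loses nothing. Truncation, though, is meant for kernels that are only approximately low rank. This raises a question:

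*If a transition kernel is close to its truncated SVD, is it close to any valid kernel of comparable rank?*

We show that it need not be, and that a learner can do without such a kernel. Our results are as follows.

- We determine the price of validity at a fixed rank. The error $\epsilon$ becomes $\epsilon^{2/d}$, and no bounded number of extra features improves this exponent (Section 4.1).
- We give an exponential separation in rank between the truncated SVD and all valid low-rank models. It extends to history-dependent models, and it produces nearly the largest possible error in policy evaluation (Section 4.2).
- We prove a PAC guarantee for SPEDER with a signed, misspecified model class. The planner discards the negative part of the fitted model and keeps the $d$-dimensional elliptical bonus (Sections 3 and 4.3).

## 2 Preliminaries

### 2.1 Markov Decision Processes and the Spectral Objective

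An MDP has a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$, a known reward $r\in[0,1]$, a kernel $P$, an initial distribution $\rho$ and a discount factor $\gamma$. We write $z=(s,a)$, $P_z=P(\cdot|z)$ and $H=1/(1-\gamma)$. The value of a policy is $V^\pi_{P,r}$, and its normalized discounted occupancy is $d^\pi_P$.

Densities are taken with respect to a probability measure $\nu$ on $\mathcal S$, such as normalized volume. The norm $\|\cdot\|_2$ is that of $L_2(\nu)$, and $\|\cdot\|$ is the Euclidean or operator norm. The norm $\|\cdot\|_1$ is the total variation norm of a signed measure, which equals the $L_1(\nu)$ norm for densities. Positive and negative parts are $L_+$ and $L_-$.

For a data distribution $\rho_0$, the population objective of SPEDER is

$$
\min_{\phi,\mu}\ \mathbb E_{z\sim\rho_0}\big\|P_z-\phi(z)^\top\mu(\cdot)\big\|_2^2,\qquad \phi(z),\,\mu(s')\in\mathbb R^d. \tag{1}
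$$

Its minimizer is the rank-$d$ truncated SVD of $P$.

### 2.2 Signed and Valid Low-Rank Models

A signed kernel $L$ has *rank at most $d$* if its rows $L_z$ span a space of dimension at most $d$. It is *valid* if every row is a probability measure. Three kinds of model should be distinguished.

| Model | Sign constraint | Example |
|---|---|---|
| Latent variable | $\phi\ge0$ and $\mu\ge0$ | Block MDPs |
| Valid low rank | $\phi^\top\mu\ge0$ | Likelihood-based methods |
| Signed low rank | None | Minimizers of (1) |

We compare the last two. Define

$$
w_d(P)=\inf_{\operatorname{rank}L\le d}\ \sup_z\|P_z-L_z\|_1,
\qquad
w_D^+(P)=\inf_{\substack{\operatorname{rank}Q\le D\\ Q\text{ valid}}}\ \sup_z\|P_z-Q_z\|_1 .
$$

If $w_d(P)<\epsilon\le1$, then $w_D^+(P)\le3\epsilon$ for some $D\le(5/\epsilon)^d$. Indeed, take an $\epsilon$-net among the rows of $L$ and use the corresponding rows of $P$. The issue is whether a much cheaper repair exists.

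## 3 Spectral Representation Learning without Validity

Unit row mass is easy to arrange. Adding the constant $1-\int L_z\,d\nu$ to each row costs one feature and cannot increase $\|L_z-P_z\|_2$. For a signed density $L$ of unit mass, define its *rectification*

$$
\mathcal R(L)=L_+/\|L_+\|_1 .
$$

For kernels, $\mathcal R$ acts row by row. For every probability density $p$,

$$
\mathcal R(L)\le|L|,\qquad
\|\mathcal R(L)-L\|_1\le2\|L_-\|_1,\qquad
\|\mathcal R(L)-p\|_1\le\|L-p\|_1. \tag{2}
$$

These follow from the identities $\|L_+\|_1=1+\|L_-\|_1$, $\|\mathcal R(L)-L_+\|_1=\|L_-\|_1$ and $\|L-p\|_1=\|L_+-p\|_1+\|L_-\|_1$.

Rectification can destroy low rank, which the usual analysis of the elliptical bonus relies on. We will show that the domination $\mathcal R(L)\le|L|$ is enough. This leads to the following variant of the online algorithm of Ren et al. (2023).

**Algorithm 1: Online Exploration with Rectified SPEDER.** The inputs are a class $\mathcal F$ of signed models $L=\phi^\top\mu$ and parameters $\alpha,\lambda,N$. Let $\pi_0$ be uniform. For $k=1,\dots,N$:

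1. Draw $s\sim d_P^{\pi_{k-1}}$ and take two uniformly random actions. Record both transitions, and call the first state-action pair $z_k$.
2. Let $\widehat L_k=\widehat\phi_k^\top\widehat\mu_k\in\mathcal F$ minimize $\sum_{(z,s')}\big[\|L_z\|_2^2-2L_z(s')\big]$, summed over all recorded transitions.
3. Set $\widehat\Sigma_k=\lambda I+\sum_{i\le k}\widehat\phi_k(z_i)\widehat\phi_k(z_i)^\top$ and $b_k(z)=\min\{2,\ \alpha\|\widehat\phi_k(z)\|_{\widehat\Sigma_k^{-1}}\}$.
4. Let $\pi_k$ be a stationary optimal policy for the kernel $\widehat P_k=\mathcal R(\widehat L_k)$ and the reward $r+Hb_k$.

## 4 Theoretical Analysis

This section states our results. The theorems are proved in Appendix A.

### 4.1 The Price in Accuracy

**Theorem 1 (Sharp repair exponent).** *Let $d\ge3$ and $0<\epsilon\le1/2$.*

*(a) If a signed kernel $L$ of rank at most $d$ satisfies $\sup_z\|P_z-L_z\|_1\le\epsilon$, then*

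$$
w_d^+(P)\le320\,d^{3/2}\epsilon^{2/d}.
$$

*(b) There is a kernel $P$ with $w_d(P)\le\epsilon$ such that, for every $D$,*

$$
w_D^+(P)\ge\frac{\epsilon^{2/d}}{4(D+d)}-\epsilon .
$$

For any fixed $D\ge d$, the worst-case error after repair is therefore $\Theta(\epsilon^{2/d})$ as $\epsilon\to0$. Taking $\epsilon=2^{-d}$ in (b) gives a kernel that a signed model fits with exponentially small error, while every valid model of polynomial rank has at least inverse-polynomial error.

### 4.2 The Price in Rank

Theorem 1(b) leaves open a repair of rank $\mathrm{poly}(d,1/\epsilon)$, which would suffice for most purposes in RL. Our main result excludes it. The signed model in this result is the exact solution of (1), and its rows already have unit mass.

**Theorem 2 (Exponential separation).** *For each integer $m\ge5$ there are constants $C_m,c_m,n_0>0$ with the following property. Given integers $n,K\ge n_0$, put*

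$$
d=\frac{n(n+1)}2,\qquad M=\binom{n+K-2}{K},\qquad
\epsilon=C_mK^{-m-m^2/4},\qquad \eta=c_mK^{-2m}.
$$

*There is a two-action MDP, with transition densities at most $n$, that satisfies:*

*(a) For $\rho_0=\nu\times\mathcal U(\mathcal A)$, objective (1) has a unique minimizing kernel $\widehat L$, up to null sets. Every row of $\widehat L$ has unit mass, and*

$$
\|P_z-\widehat L_z\|_1\le\|P_z-\widehat L_z\|_2\le\epsilon\quad\text{for all }z.
$$

*(b) Let $W$ be any linear space of finite signed measures with $\dim W\le M^{1/8}$. There is a set $E\subset\mathcal S$ with $\nu(E)\le M^{-1/4}$ such that*

$$
\|P_{s,a}-Q\|_1>\eta\quad\text{for all }s\notin E,\text{ all }a,\text{ and all nonnegative }Q\in W.
$$

Thus a valid model of rank at most $M^{1/8}$ is inaccurate at nearly every state, whatever features it uses.

Given $\xi>0$, choose $m$ with $8/(m+4)<\xi$. Then $\eta\ge\epsilon^\xi$ for large $K$. Two choices of $K$ give the following lower bounds on the rank of a valid model with error $\epsilon^\xi$.

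- For $K=n$, we have $\epsilon=d^{-\Theta(1)}$ and $M\ge2^n$. The rank must exceed $2^{\sqrt d/8}$.
- For $K\ge n^2$, we have $M\ge K^{(n-2)/2}$. The rank must be $\epsilon^{-\Omega_\xi(\sqrt d)}$.

The two errors can also be pulled far apart. For any $\kappa\ge1$, take $m\ge16\kappa^2$ and $K=\lceil n^{1/(2m\kappa)}\rceil$. For large $n$, the SVD has error at most $d^{-\kappa}$, while a valid model needs rank $\exp(d^{\Omega_\kappa(1)})$ to reach error $d^{-1/\kappa}$.

These errors accumulate along trajectories, and memory does not remove them. A *valid sequential model* assigns a next-state distribution to every history $(s_0,a_0,\dots,s_t,a_t)$. It has rank at most $D$ if, for each $t$, these distributions span a space of dimension at most $D$. This covers valid low-rank MDPs, models with $D$ hidden states, and valid predictive state representations of dimension $D$. Policies in the next theorem may depend on the history.

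**Theorem 3 (Trajectories and values).** *For every $\kappa>0$ there are $m$ and $c>0$ such that the following holds for all large $n$. Take the MDP of Theorem 2 with $K=n$ and $\rho=\nu$. Set $T=n^{4m+1}$ and $H=nT$.*

*(a) Under every policy, the signed $T$-step trajectory measure generated by $\widehat L$ is within $d^{-\kappa}$ of the true one in $\|\cdot\|_1$. For every policy and reward,*

$$
\big|V^\pi_{P,r}-V^\pi_{\mathcal R(\widehat L),r}\big|\le d^{-\kappa}.
$$

*(b) Let $Q$ be a valid sequential model of rank at most $2^{\sqrt d/8}$. Under every policy, its $T$-step trajectory law is at total variation distance at least $1-e^{-cn}$ from the true one. For some policy and reward,*

$$
V^\pi_{P,r}-V^\pi_{Q,r}\ge(1-2/n)\,H .
$$

These lower bounds concern modeling and policy evaluation. They do not say that a good policy is hard to find.

### 4.3 Sample Complexity of Online Exploration

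**Assumption 1 (Signed model class).** *The class $\mathcal F$ is finite. Each member satisfies $\|\phi(z)\|\le1$, $\|\mu(s')\|\le B$ and $\int\phi(z)^\top\mu\,d\nu=1$ for all $z,s'$. The densities of $\rho$ and of all $P_z$ are at most $B$. Some $L^*\in\mathcal F$ has $\sup_z\|L^*_z-P_z\|_2\le\epsilon$.*

No member of $\mathcal F$ needs to be valid, and $P$ may have infinite rank. The MDP of Theorem 2 and its SVD meet these conditions with $\rho=\nu$ and $B=O_m(\sqrt d)$.

**Theorem 4 (PAC guarantee without validity).** *Under Assumption 1, run Algorithm 1 with*

$$
\iota=\log\frac{4N|\mathcal F|}{\delta},\qquad
\lambda=14d\iota,\qquad
\beta=256B^2\iota+6N\epsilon^2,\qquad
\alpha^2=12|\mathcal A|\beta+6B^2\lambda .
$$

*There is an absolute constant $C$ such that, with probability at least $1-\delta$,*

$$
\frac1N\sum_{k=1}^N\big(V^{\pi^*}_{P,r}-V^{\pi_k}_{P,r}\big)
\le C|\mathcal A|H^3\sqrt{B\log(N+2)}\left(Bd\sqrt{\frac\iota N}+\sqrt d\,\epsilon\right).
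$$

The guarantee depends on the rank and error of the signed model, so it pays neither of the prices above. We have not optimized its polynomial factors.

## 5 Related Work

**Low-rank MDPs.** Agarwal et al. (2020), Uehara et al. (2022) and Ren et al. (2023) analyze representation learning with valid fitted kernels. Huang & Cheng (2026) obtain near-optimal rates for realizable classes of valid kernels, and leave misspecification open. Huang et al. (2026) construct approximate low-rank factorizations of continuous kernels. With known features, Jin et al. (2020) already allow approximation by signed measures. Our lower bounds show that such approximately linear MDPs need not be close to exactly linear MDPs of comparable dimension. Theorem 4 adapts the one-step-back argument of Uehara et al. and Ren et al., and uses the potential argument of Xie et al. (2023). Its new step is Lemma 3.

**Positivity in factorizations.** Agarwal et al. (2020) separate valid low-rank models exponentially from latent variable models. Related separations are known for positive semidefinite factorizations (Lee et al., 2015) and tensor networks (Glasser et al., 2019). Several disappear under approximation in $\ell_p$ with $p>1$ (De las Cuevas et al., 2021). These results constrain the *factors*. Their hard instances are themselves nonnegative and of low rank, so they give no lower bound on $w_D^+$ for $D\ge d$.

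Entrywise nonnegative low-rank approximation has been studied algorithmically (Song & Ng, 2020; Budzinskiy, 2023), and shape-preserving widths have been computed for Sobolev classes (Konovalov & Leviatan, 2003). Negative predictions are also a familiar difficulty for observable operator models (Zhao & Jaeger, 2010). We know of no earlier sharp repair exponent, or superpolynomial separation in total variation, when only the *entries* must be nonnegative.

**Techniques.** Theorem 1 uses the polytope approximation of Bronshtein & Ivanov (1975) and barycentric spanners (Awerbuch & Kleinberg, 2008). Theorem 2 uses a witness orthogonal to low-degree polynomials, as in the generalized discrepancy method (Razborov, 2003; Sherstov, 2011) and in hidden-direction lower bounds (Diakonikolas et al., 2017). Our witness is allowed to be very large on one region, where validity determines the sign of the error.

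## 6 Conclusion

Allowing negative values can make a spectral model exponentially smaller than every valid model of similar accuracy, and online exploration retains this advantage. At a fixed rank, the exponent of the price of validity is exactly $2/d$. We have not closed the gap between the ranks $\epsilon^{-\Omega(\sqrt d)}$ and $(5/\epsilon)^d$. Nor have we decided whether a superpolynomial separation holds at constant one-step error.

## A Proof Details

We write $Q^{\rm ac}$ for the density of the absolutely continuous part of a measure $Q$. The map $Q\mapsto Q^{\rm ac}$ is linear and preserves nonnegativity. It does not increase the $\|\cdot\|_1$ distance to any density. Lemmas 4–7 are stated in Appendix B.

### A.1 The Sharp Repair Exponent

**Proof of Theorem 1(a).** Put $\tau=5\epsilon^{1/d}$. If $\tau>1$, the claimed bound exceeds $2$ and is trivial. Assume $\tau\le1$.

The mass $L_z(\mathcal S)$ lies in $[1-\epsilon,1+\epsilon]$. Hence $\bar L_z=L_z/L_z(\mathcal S)$ satisfies

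$$
\|\bar L_z-P_z\|_1\le4\epsilon,\qquad \|(\bar L_z)_-\|_1\le4\epsilon,\qquad \|\bar L_z\|_1\le3 .
$$

By Lemma 4, there are rows $e_1,\dots,e_d$ of $\bar L$, repeated if necessary, such that $\bar L_z=\sum_ic_i(z)e_i$ with $|c_i(z)|\le2$. Comparing masses gives $\sum_ic_i(z)=1$. So the closed convex hull $\mathcal K$ of the vectors $c(z)$ lies in a $(d-1)$-dimensional ball of radius $2\sqrt d$.

For $c\in\mathcal K$, write $e(c)=\sum_ic_ie_i$. Convexity and continuity give $\|e(c)_-\|_1\le4\epsilon$. By Lemma 5, there are $J\le2d\,\epsilon^{-(d-2)/d}$ points $c^{(j)}\in\mathcal K$ whose convex hull is within $2\sqrt d\,\tau^2$ of every point of $\mathcal K$. Define

$$
\omega=\sum_{j\le J}e(c^{(j)})_-+2\sqrt d\,\tau^2\sum_{i\le d}|e_i| .
$$

Each $c(z)$ is a convex combination of the $c^{(j)}$ plus a vector with entries at most $2\sqrt d\,\tau^2$ in absolute value. Therefore $\bar L_z+\omega\ge0$ for every $z$. Moreover,

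$$
\|\omega\|_1\le4\epsilon J+6d^{3/2}\tau^2\le158\,d^{3/2}\epsilon^{2/d}.
$$

The kernel

$$
Q_z=\frac{\bar L_z+\omega}{1+\|\omega\|_1}=\sum_ic_i(z)\,\frac{e_i+\omega}{1+\|\omega\|_1}
$$

is valid and has rank at most $d$. Its error is at most $4\epsilon+2\|\omega\|_1\le320\,d^{3/2}\epsilon^{2/d}$. ∎

**Proof of Theorem 1(b).** Let $\mathcal S$ be the unit sphere of $\mathbb R^{d-1}$, with uniform $\nu$ and a single action. Set

$$
\theta=\tfrac12\epsilon^{2/d},\qquad L_s(s')=1-\frac{\langle s,s'\rangle}{1-\theta},\qquad P=\mathcal R(L).
$$

The kernel $L$ has rank $d$ and unit row mass. The row $L_s$ is negative only on the cap $\langle s,s'\rangle>1-\theta$, where $|L_s|\le2\theta$.

A cap of angular radius $\varphi\le\pi/2$ has measure at most $\frac12\sin^{d-2}\varphi$. Here $\sin^2\varphi\le2\theta$, so $\|(L_s)_-\|_1\le\frac12(2\theta)^{d/2}=\epsilon/2$. By (2), $\|P_s-L_s\|_1\le\epsilon$.

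Let $Q$ be valid of rank at most $D$, and put $\zeta=\sup_s\|Q_s-P_s\|_1$. The functions $F_s=Q_s^{\rm ac}-L_s$ have $\|F_s\|_1\le\zeta+\epsilon$ and span at most $D+d$ dimensions. Let $F_1,F_2,\dots$ be the basis from Lemma 4. For each $s$,

$$
2\sum_i|F_i|\ge F_s\ge-L_s\quad\text{almost everywhere}.
$$

Taking the supremum over a countable dense set of $s$ gives $2\sum_i|F_i|\ge\theta$ almost everywhere. Integration yields $2(D+d)(\zeta+\epsilon)\ge\theta$, which is the claim. ∎

### A.2 The Exponential Separation

**Proof Sketch.** The argument has three steps.

- We rectify a quadratic kernel that dips slightly below zero. Rotation invariance identifies the SVD of the result (Lemma 1).
- Any valid model must lie above the quadratic kernel on the dip. We build a witness that detects this and has very small operator norm (Lemma 2).
- A spanner and a truncation show that a low-dimensional family can correlate with this witness at very few states.

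In this subsection, $\lesssim$ and $\asymp$ hide constants that depend only on $m$, and $n_0$ is large in terms of $m$. We have $M\ge((n+K-2)/j)^j$ for every $1\le j\le\min(K,n-2)$. Hence $M$ exceeds any prescribed power of $nK$ once $n_0$ is large enough.

**The construction.** Let $\mathcal S=O(n)$ with Haar probability measure $\nu$, and let $\mathcal A=\{1,2\}$. Write $s^{(j)}$ for the $j$th row of $s$. Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^n$. For a unit vector $x$, define

$$
u(x,s)=n\sum_{j=1}^m\langle s^{(j)},x\rangle^2\in[0,n].
$$

If either argument is uniform and the other is fixed, then $u/n$ has law $\mathrm{Beta}(m/2,(n-m)/2)$. Call the law of $u$ itself $\chi$. It has mean $m$ and variance $2m(n-m)/(n+2)\in[1,2m]$. Its density is $\asymp u^{m/2-1}$ on $(0,1]$. Set

$$
\theta=K^{-m},\qquad
\ell(u)=\frac{u-\theta}{m-\theta},\qquad
p=\frac{\ell_+}{\int\ell_+\,d\chi},\qquad
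P(s'|s,a)=p\big(u(s^{(a)},s')\big).
$$

Then $\int\ell\,d\chi=1$ and $0\le p\le n$. The negative part $\ell_-$ is at most $\theta$ and is supported on $[0,\theta]$. With norms taken in $L_2(\chi)$,

$$
\|p-\ell\|_2\le(1+\|\ell\|_2)\,\|\ell_-\|_2\lesssim\theta^{1+m/4}=K^{-m-m^2/4}.
$$

Choose $C_m$ so that $\|p-\ell\|_2\le\epsilon$.

Let $\mathcal H_k\subset L_2(\sigma)$ be the spherical harmonics of degree $k$. Recall that

$$
\dim\mathcal H_k=\binom{n+k-2}{k}+\binom{n+k-3}{k-1}.
$$

For $f\in L_2(\chi)$, put $\tilde f(x)=f(u(x,I))$, and let $\tilde f_k$ be its component in $\mathcal H_k$. Note that $f(u(x,s))=\tilde f(sx)$. Define $\mathcal T_f:L_2(\nu)\to L_2(\sigma)$ by

$$
(\mathcal T_fv)(x)=\int\tilde f(sx)\,v(s)\,d\nu(s).
$$

**Lemma 1 (Spectrum).** *The operator $\mathcal T_f\mathcal T_f^*$ acts on $\mathcal H_k$ as multiplication by $\|\tilde f_k\|_2^2/\dim\mathcal H_k$.*

*Proof.* For $g=\sum_kg_k\in L_2(\sigma)$, we have $(\mathcal T_f^*g)(s)=\sum_k\langle\tilde f_k\circ s,g_k\rangle$. The $\mathcal H_k$ are pairwise inequivalent, absolutely irreducible representations of $O(n)$. Schur orthogonality gives

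$$
\|\mathcal T_f^*g\|_2^2=\sum_k\frac{\|\tilde f_k\|_2^2\,\|g_k\|_2^2}{\dim\mathcal H_k},
$$

which proves the claim. ∎

**Proof of Theorem 2(a).** Under $\rho_0$, the vector $x=s^{(a)}$ has law $\sigma$. So the SVD of $P$ is obtained from that of $\mathcal T_p$.

We have $\tilde\ell\in\mathcal H_0\oplus\mathcal H_2$ and $\|\tilde\ell_2\|_2\ge1/m$. The function $\tilde p$ is even, so its odd components vanish. Its other components satisfy

$$
\tilde p_0=1,\qquad \|\tilde p_2\|_2\ge1/m-\epsilon>\epsilon,\qquad \|\tilde p_k\|_2\le\epsilon\quad(k\ge4).
$$

By Lemma 1, the singular values on $\mathcal H_0\oplus\mathcal H_2$ strictly exceed all others. This space has dimension $d$. The Eckart–Young–Schmidt theorem therefore identifies the unique minimizer as

$$
\widehat L(s'|s,a)=(\tilde p_0+\tilde p_2)(s'x).
$$

Every row has mass one. Every row has $L_2$ error $\|\tilde p-\tilde p_0-\tilde p_2\|_2\le\|p-\ell\|_2\le\epsilon$. ∎

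To check Assumption 1 for this model, write $\tilde p_2(x)=x^\top Gx$ with $G$ symmetric and traceless. Then $\|G\|_F^2=\frac12n(n+2)\|\tilde p_2\|_2^2\lesssim n^2$. So $\phi=xx^\top$ and $\mu(s')=I+s'^\top Gs'$ have Frobenius norms $1$ and $O_m(n)$.

**Lemma 2 (Witness).** *Let $q=\chi([0,\theta/2])\asymp K^{-m^2/2}$. There are a constant $C'_m$ and a Borel function $h$ with $|h|\le\Lambda:=C'_mK^m$ such that*

$$
\psi=q^{-1}\mathbf 1_{[0,\theta/2]}-h
\qquad\text{satisfies}\qquad
\|\mathcal T_\psi\|\lesssim q^{-1}M^{-1/2}.
$$

*Proof.* Let $g$ be a polynomial of degree at most $K$, and put $g_*=\max_{[0,1]}|g|$. Markov's polynomial inequality gives $|g'|\le2K^2g_*$ on $[0,1]$. Hence $|g|\ge g_*/2$ on a subinterval of length $1/(4K^2)$. Every such subinterval has $\chi$-measure $\gtrsim K^{-m}$. Thus $g_*\le\Lambda\|g\|_{L_1(\chi)}$ for a suitable $C_m'$.

Consequently, the functional $g\mapsto q^{-1}\int_0^{\theta/2}g\,d\chi$ has norm at most $\Lambda$ on this polynomial subspace of $L_1(\chi)$. By Hahn–Banach, it is represented there by a function $h$ with $|h|\le\Lambda$. The resulting $\psi$ is orthogonal to all polynomials in $u$ of degree at most $K$.

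The function $\tilde\psi$ is invariant under $O(m)\times O(n-m)$. Averaging an element of $\mathcal H_k$ over this group gives a polynomial in $u(x,I)$ of degree at most $k/2$. Therefore $\tilde\psi_k=0$ for $k\le K$. For $k>K$, we have $\dim\mathcal H_k\ge M$. Since $\|\psi\|_2\le q^{-1}+\Lambda\lesssim q^{-1}$, Lemma 1 completes the proof. ∎

**Proof of Theorem 2(b).** Put $\Delta=\theta/(2m)$, so that $\ell\le-\Delta$ on $[0,\theta/2]$. Put $\eta=\Delta/(8\Lambda)$, which defines $c_m$. Since $m\ge5$, we have $\epsilon\le\eta$ for large $n_0$.

Call a unit vector $x$ *fitted* if some nonnegative $Q_x\in W$ satisfies $\|Q_x-p(u(x,\cdot))\|_1\le\eta$. If no vector is fitted, take $E=\emptyset$. Otherwise, for each fitted $x$ define

$$
F_x=Q_x^{\rm ac}-\ell(u(x,\cdot)).
$$

Then $\|F_x\|_1\le2\eta$. Because $Q_x$ is nonnegative,

$$
F_x\ge\Delta\quad\text{almost everywhere on }\{s:u(x,s)\le\theta/2\},\text{ a set of measure }q. \tag{3}
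$$

The function $\ell(u(x,\cdot))$ depends linearly on $xx^\top$, since $\operatorname{tr}xx^\top=1$. So the $F_x$ span a space of dimension $R\le\dim W+d\le2M^{1/8}$. Choose $F_1,\dots,F_R$ by Lemma 4, and set

$$
Y=\Big\{s:\sum_i|F_i(s)|\le4R\eta/q\Big\},\qquad v_i=F_i\mathbf 1_Y .
$$

Markov's inequality gives $\nu(Y^c)\le q/2$. Also,

$$
\|v_i\|_2^2\le\|v_i\|_1\|v_i\|_\infty\le8R\eta^2/q .
$$

For every fitted $x$, the set $Y$ contains at least half of the set in (3). Therefore

$$
\int_YF_x(s)\,\psi(u(x,s))\,d\nu(s)\ge\frac\Delta2-2\eta\Lambda=\frac\Delta4 .
$$

Expand $F_x$ in the $F_i$, with coefficients at most $2$ in absolute value. It follows that every fitted $x$ lies in the measurable set

$$
E_0=\Big\{x:\sum_i|(\mathcal T_\psi v_i)(x)|\ge\Delta/8\Big\}.
$$

By Markov's inequality, Lemma 2 and $\eta\lesssim\Delta$,

$$
\sigma(E_0)\le\frac8\Delta\sum_i\|\mathcal T_\psi\|\,\|v_i\|_2
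\lesssim(R/q)^{3/2}M^{-1/2}
\lesssim K^{3m^2/4}M^{-5/16}.
$$

For large $n_0$, this gives $\sigma(E_0)\le\frac12M^{-1/4}$. The set $E=\{s:s^{(1)}\in E_0\text{ or }s^{(2)}\in E_0\}$ has the required properties. ∎

### A.3 Trajectories and Values

**Proof of Theorem 3(a).** Choose $m$ so that $\epsilon H^2=C_mn^{7m+4-m^2/4}\le d^{-\kappa}$ for large $n$.

Replace $P$ by $\widehat L$ one step at a time, using $\|\widehat L_z\|_1\le1+\epsilon$. The trajectory measures then differ by at most $(1+\epsilon)^T-1\le2T\epsilon\le\epsilon H^2$.

By (2), the processes driven by $P$ and $\mathcal R(\widehat L)$ can be coupled so that they separate with probability at most $\epsilon$ per step. Their values differ by at most $\sum_t\gamma^tt\epsilon\le\epsilon H^2$. ∎

**Proof of Theorem 3(b).** Since $M\ge2^n\ge2^{\sqrt d}$, Theorem 2(b) applies to the span of the predictions of $Q$ at time $t$. Let $E_t$ be the resulting exceptional set. Fix a policy, and let $\mathbb P$ and $\mathbb Q$ be the two trajectory laws.

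Let $\mathcal G$ be the event that $s_t\notin E_t$ for all $t<T$. Under $\mathbb P$, each $s_t$ has density at most $n$. Hence $\mathbb P(\mathcal G^c)\le nTM^{-1/4}$.

Whenever $s_t\notin E_t$, the two next-state laws are more than $\eta$ apart in $\|\cdot\|_1$. Their Hellinger affinity is then at most $\sqrt{1-\eta^2/4}\le e^{-\eta^2/8}$. Integrating out the trajectory from its last state backwards gives $\int_{\mathcal G}\sqrt{d\mathbb P\,d\mathbb Q}\le e^{-T\eta^2/8}$. Since $T\eta^2=c_m^2n$,

$$
1-\mathrm{TV}(\mathbb P,\mathbb Q)=\int\min(d\mathbb P,d\mathbb Q)
\le nT\,2^{-n/4}+e^{-c_m^2n/8}\le e^{-cn}.
$$

For the value gap, let $r(s,a)=\mathbf 1\{a=2\}$. The policy plays action 1 for $T$ steps. It then checks whether the trajectory lies in an event on which $\mathbb P-\mathbb Q$ equals the total variation distance. If so, it plays action 2 forever, and otherwise it plays action 1 forever. The value gap is at least

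$$
\gamma^TH(1-e^{-cn})\ge(1-1/n)(1-e^{-cn})H\ge(1-2/n)H .
$$

∎

### A.4 The PAC Bound for Online Exploration

**Proof Sketch.** We first control the least-squares error and the covariance matrices. We then prove a one-step-back inequality for the rectified model (Lemma 3), which gives optimism. A potential argument sums the remaining errors.

Write $A=|\mathcal A|$, and note that $B\ge1$. Define

$$
\rho_k=\sum_{i=0}^{k-1}d_P^{\pi_i}\times\mathcal U(\mathcal A),\qquad
\rho_k'=(\rho_kP)\times\mathcal U(\mathcal A),\qquad
\Sigma_k=\lambda I+\int\widehat\phi_k\widehat\phi_k^\top\,d\rho_k .
$$

**Concentration.** With probability at least $1-\delta$, for all $k\le N$,

$$
\int\|\widehat L_{k,z}-P_z\|_2^2\,d(\rho_k+\rho_k')\le\beta,
\qquad
\tfrac12\Sigma_k\preceq\widehat\Sigma_k\preceq\tfrac32\Sigma_k. \tag{4}
$$

For the first bound, fix $L\in\mathcal F$. Its excess loss over $P$ on a transition $(z,s')$ is

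$$
\|L_z\|_2^2-\|P_z\|_2^2-2(L_z-P_z)(s').
$$

This has absolute value at most $5B^2$. Given $z$, its mean is $\|L_z-P_z\|_2^2$, and its second moment is at most $16B^2\|L_z-P_z\|_2^2$. So its sum over the two transitions of a round satisfies Lemma 6 with $b=32B^2$.

Apply that lemma with $t=\iota$, and take a union bound over $L$ and $k$. The empirical loss of $\widehat L_k$ is at most that of $L^*$. Hence half of the integral in (4) is at most $3N\epsilon^2+128B^2\iota=\beta/2$, except with probability $\delta/2$.

For the second bound, apply Lemma 6 to $\langle w,\phi(z_i)\rangle^2$ with $b=1$ and $t=2d\iota$. Take a union bound over $\mathcal F$, over $k$, and over $w$ in a $1/N$-net of the unit sphere of size at most $(3N)^d$. The failure probability is at most $\delta/2$. Passing from the net to all unit vectors costs an additive $3$. Thus

$$
|w^\top(\widehat\Sigma_k-\Sigma_k)w|\le\tfrac12w^\top(\Sigma_k-\lambda I)w+4d\iota+3\le\tfrac12w^\top\Sigma_kw .
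$$

From now on, assume (4). Fix $k$ and drop it from the notation where convenient. Put

$$
f(z)=\|\widehat L_z-P_z\|_1,\qquad g(s)=\max_a\|\widehat P_{s,a}-P_{s,a}\|_1 .
$$

Then $g\le2$ and $\int f^2\,d(\rho_k+\rho_k')\le\beta$. By (2), $g(s)^2\le A\,\mathbb E_{a\sim\mathcal U(\mathcal A)}f(s,a)^2$.

**Lemma 3 (One-step-back inequality for the rectified model).** *For every $z$, we have $\int g\,d\widehat P_z\le b_k(z)$.*

*Proof.* Define a seminorm on $\mathbb R^d$ by

$$
[w]=\int g(s')\,|w^\top\widehat\mu(s')|\,d\nu(s').
$$

It satisfies $[w]\le2B\|w\|$. By (2), $\int g\,d\widehat P_z\le[\widehat\phi(z)]$.

With $w=\Sigma^{-1}\widehat\phi(z)$, we can write

$$
\widehat\phi(z)=\int\langle\widehat\phi(z'),w\rangle\,\widehat\phi(z')\,d\rho_k(z')+\lambda w .
$$

The triangle inequality for $[\cdot]$, followed by Cauchy–Schwarz, gives

$$
[\widehat\phi(z)]\le\Big(\int[\widehat\phi(z')]^2\,d\rho_k(z')+4B^2\lambda\Big)^{1/2}\,\|\widehat\phi(z)\|_{\Sigma^{-1}}.
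$$

We also have $[\widehat\phi(z')]\le\int g\,dP_{z'}+2f(z')$. By Jensen's inequality,

$$
\int[\widehat\phi(z')]^2\,d\rho_k(z')\le2A\int f^2\,d\rho_k'+8\int f^2\,d\rho_k\le8A\beta .
$$

Since $\Sigma^{-1}\preceq\frac32\widehat\Sigma^{-1}$, we obtain $\int g\,d\widehat P_z\le\alpha\|\widehat\phi(z)\|_{\widehat\Sigma^{-1}}$. The left side is also at most $2$. ∎

**Proof of Theorem 4.** Let $\widehat d=d^{\pi^*}_{\widehat P}$. The flow equation, the bound $(1-\gamma)\rho\le d_P^{\pi_k}$ and Lemma 3 give

$$
\mathbb E_{\widehat d}\,g=(1-\gamma)\,\mathbb E_\rho\,g+\gamma\,\mathbb E_{z\sim\widehat d}\int g\,d\widehat P_z
\le\mathbb E_{d_P^{\pi_k}}\,g+\mathbb E_{\widehat d}\,b_k .
$$

Lemma 7 then yields approximate optimism:

$$
V^{\pi^*}_{P,r}-V^{\pi^*}_{\widehat P,r+Hb_k}\le H^2\,\mathbb E_{\widehat d}[g-b_k]\le H^2\,\mathbb E_{d_P^{\pi_k}}\,g .
$$

Values for the reward $r+Hb_k$ lie in $[0,3H^2]$. A second use of Lemma 7 gives

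$$
V^{\pi_k}_{\widehat P,r+Hb_k}-V^{\pi_k}_{P,r}\le H^2\,\mathbb E_{d_P^{\pi_k}}[b_k+3Hg].
$$

Let $p_k\le B$ be the state density of $d_P^{\pi_k}$, and put $G_k(s)=\max_ab_k(s,a)+4Hg(s)\le10H$. Since $\pi_k$ is optimal in the planning step, the last two displays imply

$$
V^{\pi^*}_{P,r}-V^{\pi_k}_{P,r}\le H^2\int p_kG_k\,d\nu .
$$

Set $S_k=B+\sum_{i=0}^{k-1}p_i$. By (4),

$$
\int b_k^2\,d\rho_k\le2\alpha^2\int\|\widehat\phi\|_{\Sigma^{-1}}^2\,d\rho_k\le2\alpha^2d .
$$

Therefore

$$
\int S_kG_k^2\,d\nu\le\Gamma:=4Ad\alpha^2+32AH^2\beta+100BH^2
=O\big(A^2H^2(d^2B^2\iota+dN\epsilon^2)\big).
$$

Since $p_k\le B\le S_k$, we have $p_k^2/S_k\le2B\log(S_{k+1}/S_k)$ pointwise. The sum over $k$ telescopes and is at most $2B\log(N+2)$. Cauchy–Schwarz gives

$$
\sum_{k=1}^N\int p_kG_k\,d\nu\le\sqrt{N\Gamma}\,\sqrt{2B\log(N+2)} .
$$

Multiplying by $H^2/N$ proves the theorem. ∎

## B Technical Lemmas

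**Lemma 4 (Spanner; Awerbuch & Kleinberg, 2008).** *Suppose a bounded subset of a normed space spans $R<\infty$ dimensions. Then it contains a basis of its span in which every member of the set has coefficients in $[-2,2]$.*

*Proof.* Choose $R$ members whose determinant, in fixed coordinates, has absolute value at least half the supremum over all such choices. Apply Cramer's rule. ∎

**Lemma 5 (Polytope approximation; Bronshtein & Ivanov, 1975).** *Let $\mathcal K$ be a nonempty compact convex subset of the unit ball of $\mathbb R^k$, with $k\ge2$, and let $0<\tau\le1$. There are at most $2k(5/\tau)^{k-1}$ points of $\mathcal K$ whose convex hull is within $\tau^2$ of every point of $\mathcal K$.*

*Proof.* Take a maximal $\tau$-separated subset of the sphere of radius $2$. Comparing volumes with the shell of radii $2\pm\tau/2$ bounds its size by $2k(1+4/\tau)^{k-1}$. Apply the metric projection $\Pi$ onto $\mathcal K$ to these points.

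Given a unit vector $v$, let $c$ maximize $\langle v,\cdot\rangle$ over $\mathcal K$. Choose $t\ge1$ so that $y=c+tv$ has norm $2$. Then $\Pi y=c$. Let $y'$ be a net point within $\tau$ of $y$, and put $c'=\Pi y'$.

We have $\langle y'-c',c-c'\rangle\le0$, and both $\Pi$ and $I-\Pi$ are 1-Lipschitz. Hence

$$
t\langle v,c-c'\rangle\le\langle(y-c)-(y'-c'),\,c-c'\rangle\le\tau^2 .
$$

The support functions of $\mathcal K$ and of the convex hull therefore differ by at most $\tau^2$. ∎

**Lemma 6 (Relative concentration).** *Let $X_1,\dots,X_k$ be adapted, with $|X_i|\le b$ and $\mathbb E_{i-1}X_i^2\le b\,\mathbb E_{i-1}X_i$. With probability at least $1-2e^{-t}$,*

$$
\Big|\sum_i(X_i-\mathbb E_{i-1}X_i)\Big|\le\tfrac12\sum_i\mathbb E_{i-1}X_i+2bt .
$$

*Proof.* We use Freedman's inequality in the form of Beygelzimer et al. (2011). For martingale differences $Y_i\le R$, it gives $\sum_iY_i\le R^{-1}\sum_i\mathbb E_{i-1}Y_i^2+Rt$ with probability at least $1-e^{-t}$. Apply it to $\pm(X_i-\mathbb E_{i-1}X_i)$ with $R=2b$. ∎

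**Lemma 7 (Simulation lemma; see Ren et al., 2023).** *For valid kernels $P_1,P_2$, bounded rewards $r_1,r_2$ and a stationary policy $\pi$,*

$$
V^\pi_{P_1,r_1}-V^\pi_{P_2,r_2}
=H\,\mathbb E_{d^\pi_{P_2}}\big[r_1-r_2+\gamma(P_1-P_2)V^\pi_{P_1,r_1}\big].
$$

*Proof.* Subtract the two Bellman equations and unroll the difference along $P_2$. ∎
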